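# Small Solutions to Systems of Gomory Inequalities: A Pigeonhole Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blair and Jeroslow proved that a consistent system of weak and strict linear inequalities in Gomory functions, with rational data, has a rational solution of polynomial size. We prove this from first principles, with a quadratic bound. A single pigeonhole observation controls both the denominator and the magnitude of the solution. No determinants, polyhedral theory or earlier size bounds are used.

We add short proofs of three more of their results: (1) Deciding whether two Gomory expressions differ at some point is NP-complete; (2) Deciding whether two rational integer programs in matrix form agree in value for all right-hand sides is NP-complete; (3) An optimal Chvátal function for the subadditive dual can need an expression of exponential length.

**Key Words**

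1. Gomory functions
2. Mixed-integer programming
3. Small solutions

---

Our subject is the system

$$
(1.1)\qquad
\begin{aligned}
\sum_{j=1}^k a_{ij}G_j(x)&\ge d_i, && i\in I_1,\\
\sum_{j=1}^k a_{ij}G_j(x)&> d_i, && i\in I_2,
\end{aligned}
$$

in the unknown $x\in\mathbb R^n$. The index sets are finite and disjoint, and the $a_{ij}$ and $d_i$ are rationals of either sign. The $G_j$ are Gomory functions, the closed forms in which the value of an integer program can be written as its right-hand side varies [3].

Blair and Jeroslow [4, Theorem 5.1] showed that if (1.1) has a solution, then it has one of polynomial size. Their upper bounds for problems in functional form rest on this result, and we take it as the main theorem of their paper. Their proof removes the maxima, bounds denominators by the finite basis theorem, establishes a periodicity property, and builds an integer program. It ends by quoting the bound of Borosh and Treybig [6].

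Later work offers two shorter routes. Both introduce variables for subexpressions, as is done for ceilings in [1]. One can then quote a size bound for mixed-integer systems with strict inequalities, which comes from the decomposition theorem for polyhedra and estimates of determinants ([7]; compare [14, Chapter 17]). Or one can split every variable into its integer and fractional parts [5], and quote one theorem for each part. The second route is taken in [2, Lemma 3.5 and Proposition 3.6] to place linear arithmetic with rounding in NP, and it is the shortest earlier treatment known to us. On either route, the real work lies in the quoted theorems.

We keep the extra variables and replace all the rest by Lemma 3.1. Apart from its constant, the statement of that lemma is known. The simplification is in its proof, which rounds the multiples of a solution toward zero and cancels the stretch between two multiples that leave the same residual.

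This device has precedents. Pottier [13] bounds solutions of pure integer systems by following a segment through nearby lattice points. Related arguments use the Steinitz lemma ([10], [9, Lemma 3.1]). Applying the pigeonhole principle to integer multiples of a vector is Dirichlet's idea, and Frank and Tardos [11] used repeated Diophantine approximation to preserve signs. What we have not seen before is that the same cancellation, made at integer multiples, lowers the denominator while preserving every sign and every integer coordinate. Continuous variables and strict inequalities then need no theory of their own.

Sections 3 and 4 contain the whole proof of the main theorem. Sections 5 and 6 treat the companion results on integer programs. The linear programming results of [4] are not reconsidered.

## 2. Background

A *Gomory expression* is built from linear forms $\lambda x$, with $\lambda\in\mathbb Q^n$, by the operations

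$$\alpha F\ \ (\alpha\ge0\text{ rational}),\qquad F+H,\qquad \lceil F\rceil,\qquad \max\{F,H\}.$$

It is a *Chvátal expression* if it contains no maximum. The functions so defined carry the same names. The *degree* of an expression is the depth to which its ceilings are nested.

*Size* means written length. Rationals are quotients of binary integers, and each vector $\lambda$ is written in full. The size $S$ of (1.1) is the total size of the $a_{ij}$, the $d_i$ and the expressions $G_j$. In particular $n\le S$.

The *sign* of a number is $-1$, $0$ or $1$. For a real vector $u$, we write $[u]$ for the result of rounding each coordinate *toward zero*, and $\|u\|=\sum_j|u_j|$.

We need one fact from linear algebra: the rational solutions of a consistent system of rational linear equations are dense among its real solutions. To see this, solve by elimination and approximate the free variables by rationals.

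## 3. Kernel Vectors Can Be Shortened Without Changing Signs

Let $A$ be an integer matrix with rows $A_i$, and let $v=(v_0,\dots,v_N)$ be a real vector with $Av=0$ and $v_0=1$. Say that $w$ *matches* $v$ if:

(i) $Aw=0$ and $w_0=1$;

(ii) $w_j$ has the sign of $v_j$, for every $j$;

(iii) $w_j$ is an integer whenever $v_j$ is.

**Lemma 3.1:** Put $K=\prod_i(2\|A_i\|+1)$. Some rational $w$ matching $v$ has a common denominator at most $K$, and has $|w_j|\le K$ for all $j$.

**Proof:** Adjoin to $Aw=0$ the equation $w_j=v_j$ for each integer coordinate $v_j$, the zero coordinates included. Any rational solution close enough to $v$ matches $v$, so rational matches exist. Choose one, $w$, whose least common denominator $q$ is minimal. Subject to this, let the integer $q\|w\|$ be minimal.

For real $t\ge0$, the vector $A[tw]=A([tw]-tw)$ is integer, and its $i$-th coordinate has absolute value at most $\|A_i\|$. It therefore takes at most $K$ values. So any $K+1$ distinct numbers in an interval $[0,T)$ include two, $s<t$, with $A[sw]=A[tw]$. Put

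$$h=[tw]-[sw].$$

Then $Ah=0$, and each $h_j$ lies between $0$ and $tw_j$ inclusive. Since $t<T$,

$$(3.1)\qquad A(Tw-h)=0,\quad\text{and } Tw-h \text{ has the same signs as } w.$$

*Suppose $q>K$.* Take $T=q$ and the numbers $0,1,\dots,K$. Whenever $w_j$ is an integer we have $h_j=(t-s)w_j$. Hence

$$\frac{qw-h}{q-(t-s)}$$

agrees with $w$ in every integer coordinate of $w$, and by (3.1) it matches $v$. Its numerator is an integer vector and $0<q-(t-s)<q$. This contradicts the choice of $q$.

*Suppose $M=|w_j|>K$ for some $j$.* Take $T=1$ and the numbers $0,1/M,\dots,K/M$. Now $h_0=0$ and $h$ is integer, so by (3.1) the vector $w-h$ matches $v$. Its least common denominator is again $q$. But $|h_j|=(t-s)M\ge1$, so $\|w-h\|=\|w\|-\|h\|<\|w\|$. This contradicts the choice of $w$.

Q.E.D.

## 4. Consistent Gomory Systems Have Small Solutions

**Theorem 4.1:** If a system (1.1) of size $S$ has a real solution, then it has a rational solution of size $O(S^2)$. The implied constant is absolute.

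**Proof:** Besides $x$, take a variable $w_0$ standing for the constant $1$, and a variable $z_E$ for each occurrence of a subexpression $E$ in $G_1,\dots,G_k$. With slack variables $r_E$, $r'_E$ and $u_i$, impose the following.

| Item | Equations | Side conditions |
|---|---|---|
| $E=\lambda x$ | $z_E=\lambda x$ | none |
| $E=\alpha F$ | $z_E=\alpha z_F$ | none |
| $E=F+H$ | $z_E=z_F+z_H$ | none |
| $E=\lceil F\rceil$ | $r_E=z_E-z_F,\quad r'_E=w_0-r_E$ | $z_E$ integer, $r_E\ge0$, $r'_E>0$ |
| $E=\max\{F,H\}$ | $r_E=z_E-z_F,\quad r'_E=z_E-z_H$ | $r_E,r'_E\ge0$, at least one zero |
| row $i$ of (1.1) | $u_i=\sum_j a_{ij}z_{G_j}-d_iw_0$ | $u_i\ge0$ if $i\in I_1$; $u_i>0$ if $i\in I_2$ |

When $w_0=1$, the first five lines force $z_E=E(x)$, by induction on $E$. The last line then says that $x$ solves (1.1). Conversely, evaluating the subexpressions and slacks extends any solution of (1.1) to a vector $v$ that satisfies the table and has $v_0=1$.

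Clear denominators in each equation, obtaining an integer system $Aw=0$. The side conditions concern only signs and integrality, so every vector matching $v$ satisfies the table. By Lemma 3.1, (1.1) has a solution with common denominator at most $K$ and numerators at most $K^2$ in absolute value.

It remains to estimate $K$. If equation $i$ has nonzero coefficients $p_l/q_l$, with $q_l\ge1$, we clear it by the factor $\prod_l q_l$. Then

$$2\|A_i\|+1\le\prod_l(2|p_l|+q_l),$$

as one sees by expanding the product. Up to sign, the coefficients in the table are the numbers written in (1.1), each used once, together with $O(S)$ ones. Hence $\log K=O(S)$, and each of the $n\le S$ coordinates of the solution has size $O(S)$.

Q.E.D.

**Corollary 4.2:** The consistency problem for systems (1.1) is in NP.

**Proof:** The whole vector $w$ found above has $O(S)$ coordinates of size $O(S)$. Guess it, and check $w_0=1$ and the table.

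Q.E.D.

## 5. Some Consequences for Functional and Matrix Presentations

The first result is from [4, Theorem 4.6 and Section 5]. We borrow from that paper the zero-one function $\lceil x\rceil+\lceil -x\rceil$, which vanishes exactly at the integers, and use it in a shorter reduction.

**Theorem 5.1:** It is NP-complete to decide whether two Gomory expressions $F,G$ differ at some real point. This remains so for Chvátal expressions of degree two.

**Proof:** For membership in NP, apply Corollary 4.2 to $F-G>0$ and to $G-F>0$.

For hardness, take an instance of the NP-complete subset sum problem [12], with positive integers $a_1,\dots,a_n$ and a positive integer target $b$. Put $a_0=a_1+\dots+a_n$ and $\beta=a_0+b$. The values of

$$U(x)=\sum_{j=0}^n a_j(\lceil x_j\rceil+\lceil -x_j\rceil)$$

are the subset sums of $a_0,\dots,a_n$, and all are less than $2\beta$. A subset with sum $\beta$ must use $a_0$, so $U$ takes the value $\beta$ exactly when the instance is solvable. Let

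$$F=\Bigl\lceil \frac1\beta\,U\Bigr\rceil,\qquad G=\Bigl\lceil\Bigl(\frac1\beta+\frac1{2\beta^2}\Bigr)U\Bigr\rceil .$$

The first quantity being rounded is a multiple of $1/\beta$. The second exceeds it by less than $1/\beta$, and the excess is positive exactly when $U>0$. Thus $F(x)\ne G(x)$ if and only if $U(x)/\beta$ is a positive integer, that is, $U(x)=\beta$.

Q.E.D.

For rational $A=[a^j]$ and $c$, write $z(b)=\inf\{cx\mid Ax=b,\ x\ge0\text{ integer}\}$, with the values $\pm\infty$ allowed. Define $\bar z$ likewise from $\bar A$ and $\bar c$, where $\bar A$ has as many rows as $A$. The next result is [4, Theorem 3.5]. The column test in its proof is theirs, and Section 4 supplies the size bound.

**Theorem 5.2:** It is NP-complete to decide, given $A,c,\bar A,\bar c$, whether $z(b)=\bar z(b)$ for all $b$.

**Proof:** We claim that $\bar z\le z$ everywhere if and only if, for each column $a^j$, the system

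$$(5.1)\qquad \bar A y=a^j,\quad \bar cy\le c_j,\quad y\ge0\text{ integer}$$

has a solution $y^j$. Necessity holds because $\bar z(a^j)\le z(a^j)\le c_j$, and the values of $\bar cy$ at integer points are multiples of a fixed rational. For sufficiency, if $x$ is feasible for the first program, then $\sum_jx_jy^j$ is feasible for the second at no greater cost.

Integrality of $y_i$ can be written $-(\lceil y_i\rceil+\lceil -y_i\rceil)\ge0$, so (5.1) has the form (1.1). Applying Corollary 4.2 to every column, in both directions, puts the problem in NP.

For hardness, take zero costs and $A=[\bar A\ \ b_0]$. By the claim, $z=\bar z$ exactly when $\bar Ay=b_0$ has a nonnegative integer solution. That question is NP-hard [14, Chapter 18].

Q.E.D.

## 6. Optimal Dual Functions Can Need Exponentially Many Ceilings

This section is independent of Sections 3 to 5. For an integer $m\ge1$, consider

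$$
(6.1)\qquad
\begin{aligned}
\min\ &-x_2\\
\text{subject to }\ &2mx_1-x_2-x_3=0,\\
&-2mx_1-x_2-x_4=-2m,\\
&x\ge0\text{ integer}.
\end{aligned}
$$

Call its columns $a^j$, its costs $c_j$ and its right-hand side $b$. The only feasible points are $(0,0,0,2m)$ and $(1,0,2m,0)$, so the optimal value is $0$. The subadditive dual maximizes $F(b)$ over Chvátal functions with $F(a^j)\le c_j$ for all $j$. For a rational integer program of finite value, this dual attains the same value [3]. Thus an optimal $F$ has $F(b)=0$.

Blair and Jeroslow [4, Theorem 6.7] bound the degree of such an $F$ by passing through monotone functions and a formal proof system. They credit the example to Bondy (see [8]). We use the same geometry, but argue directly on the expression.

**Theorem 6.1:** For the program (6.1), every Chvátal expression with $F(a^j)\le c_j$ for all $j$ and $F(b)=0$ has degree at least $m$. Its length is therefore at least $m$, although (6.1) has size $O(\log 2m)$.

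**Proof:** For $k=0,\dots,m$, the nonnegative vector $y^k=(\tfrac12,\,m-k,\,k,\,k)$ satisfies the two equations. For any Chvátal function $F$, put $\varphi_F(k)=\sum_jF(a^j)y^k_j$.

By induction on expressions, Chvátal functions are subadditive and vanish at $0$. So $F(b)\le\sum_jF(a^j)x_j$ at both feasible points. Their midpoint is $y^m$, whence $F(b)\le\varphi_F(m)$.

We show by induction on the expression that

$$(6.2)\qquad F(b)\le\varphi_F(k)\quad\text{whenever }\deg F\le k\le m.$$

Linear forms give equality, and the inequality passes to sums and nonnegative multiples. Let $F=\lceil H\rceil$, so that $\deg H\le k-1$. The function $\varphi_F$ is affine in $k$, with the integer slope $F(a^3)+F(a^4)-F(a^2)$. If the slope is at most $0$, then $\varphi_F(k)\ge\varphi_F(m)\ge F(b)$. If it is at least $1$, then

$$\varphi_F(k)\ge\varphi_F(k-1)+1\ge\varphi_H(k-1)+1\ge H(b)+1>F(b).$$

This proves (6.2). If now $F(a^j)\le c_j$ for all $j$ and $\deg F<m$, then $F(b)\le\varphi_F(m-1)\le cy^{m-1}=-1$.

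Q.E.D.
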